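# Maximal value of the σ-simplicial depth: the sharp bound 2/(p+2)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The σ-simplicial depth of a point of $\mathbb R^p$ is the probability that it is covered by a random simplex dilated by the factor σ about its centroid. We ask how deep the deepest point must be, whatever the distribution. Without enlargement, the answer is exponentially small in $p$. We prove that it is exactly $2/(p+2)$ for every $p$ and every $\sigma\ge p+2$. The threshold $p+2$ is sharp, and the optimal constant jumps there. For $2\le\sigma\le p+2$ the constant is $\sigma^{-\Theta(p/\sigma)}$. We also find the exact worst-case breakdown point of the σ-simplicial median for $\sigma\ge p+2$.

**Keywords**: Breakdown point, first selection lemma, log-concave sequence, multivariate median, random simplex, simplicial depth.

## 1 Introduction

A statistical depth ranks points by their centrality, and its maximizers serve as multivariate medians. The simplicial depth of Liu (1990) is the probability of being covered by a random simplex. Francisci, Nieto-Reyes and Agostinelli (2019) enlarge that simplex in order to rank points outside the convex hull of the support. Write $q=p+1$. For $\sigma\ge1$, let $\triangle_\sigma[x_1,\dots,x_q]$ be the convex hull of the points $\bar x+\sigma(x_i-\bar x)$, where $\bar x$ is the average of the $x_i$. Their simplex enlarged σ-simplicial depth is
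$$d_\sigma(x;P)=\int \mathbf I(x\in\triangle_\sigma[x_1,\dots,x_q])\,dP(x_1)\cdots dP(x_q).$$
Its sample version $d_{\sigma,n}$ averages the indicator over the $q$-element subsets of a sample of size $n$. They prove that, for every $P$, the depth attains its maximum and $\sup_x|d_{\sigma,n}(x)-d_\sigma(x;P)|\to0$ almost surely.

How large must this maximum be? For $\sigma=1$ this is the subject of the first selection lemma. Boros and Füredi (1984) obtained the lower bound $2/9$ in the plane, Bárány (1982) a positive bound in every dimension, and Gromov (2010) a bound of order $1/q!$. Bukh, Matoušek and Nivasch (2010) showed that no constant above $q!/q^q=e^{-p+o(p)}$ can be guaranteed. Norin (2026), as reported by Lopez and Soberón (2026), has proved that this value is the optimal one.

Adiprasito, Bárány, Mustafa and Terpai (2020) relax the problem in a different way, asking for a small Euclidean ball that meets many simplices. That relaxation is not affine invariant, and it thickens thin simplices, which a dilation does not do. For dilated simplices we know of no earlier result beyond the lower bound inherited from $\sigma=1$.

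Consider the plane as an example. For a fixed distribution with a density, the depth of every point tends to one as $\sigma\to\infty$. One may therefore expect the guaranteed depth to rise gradually from $2/9$ to one. Instead, it jumps to $1/2$ at $\sigma=4$ and never increases again. The same happens in every dimension, with the value $2/(p+2)$ at $\sigma=p+2$. For $p=10$ the guarantee improves from about $0.00014$ to $1/6$. The lower bound has a short proof. Most of our work goes into constructing distributions for which no point of the space is appreciably deeper, however large the given σ.

Section 2 gives lower bounds by evaluating the depth at averages of random variables. Section 3 shows their optimality and derives the consequences for samples and for robustness. All proofs are in the supplementary material.

## 2 Averages of random variables

Put $t=(\sigma-1)/q$. Expanding a convex combination of the enlarged vertices gives, also for degenerate simplices,
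$$\triangle_\sigma[x_1,\dots,x_q]=\Big\{\sum_i\lambda_ix_i:\ \sum_i\lambda_i=1,\ \lambda_i\ge-t\text{ for all }i\Big\}.\tag{1}$$
The coefficients in (1) satisfy $|\lambda_i|\le\sigma$. The next proposition shows that the average of about $1/t$ observations is a good candidate for a deep point.

**Proposition 1.** *Let $\bar X_m$ be the average of $m$ independent random variables with distribution $P$ on $\mathbb R^p$. If $\sigma\ge1+q/m$, then*
$$\mathbb E\,d_\sigma(\bar X_m;P)\ge(m+1)\binom{q+m}{m}^{-1}.$$

A distribution is *smooth* if it gives mass zero to every hyperplane. For such distributions the case $m=1$ becomes an identity.

**Corollary 2.** *If $X$ has distribution $P$, then $\mathbb E\,d_{p+2}(X;P)\ge2/(p+2)$, with equality whenever $P$ is smooth.*

For $\sigma=1$, computing this expectation is Sylvester's problem, and the answer depends on $P$. Our proof uses exchangeability, as is usual for that problem. The factor $p+2$ also appears in Lassak (2011), where a simplex of maximal volume in a convex body, dilated by $p+2$, is shown to cover the body.

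## 3 Maximal value of the σ-simplicial depth

The following quantity is the depth that can be guaranteed without knowing the distribution.

**Definition 3.** Given $\sigma\ge1$, the *selection constant* is
$$c_p(\sigma):=\inf_P\max_{x\in\mathbb R^p}d_\sigma(x;P),$$
where $P$ ranges over all distributions on $\mathbb R^p$.

### 3.1 Properties of the selection constant

By (1), $c_p$ is nondecreasing. Our main result determines where it stops growing and its value from there on.

**Theorem 4.** *For every $p\ge1$,*

*(i) $c_p(\sigma)=2/(p+2)$ for all $\sigma\ge p+2$, and*

*(ii) $\sup_{1\le\sigma<p+2}c_p(\sigma)<2/(p+2)$.*

The distributions in (i) are built by splitting the mass into two clusters and repeating the operation inside each. The second cluster is made much smaller than every scale present in the first. Widely separated scales are also used by Bukh, Matoušek and Nivasch (2010). Here the masses must in addition be chosen so that both clusters are equally deep. In the plane, for instance, the first cluster receives mass $(1+\sqrt{13})/6$.

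The difficulty lies with points outside the support, where thin simplices from different clusters cross. We control them through the monotonicity theorem of Efron (1965) for log-concave distributions.

**Remark 5.** The examples have finite support. By Lemma 10, spreading their atoms over small balls does not increase the maximal depth. Hence Theorem 4 also holds with the infimum restricted to absolutely continuous distributions. By Corollary 2, the depth of a nearly extremal distribution in (i) is nearly constant on most of its mass.

The next result gives the order of $\log c_p(\sigma)$ below the threshold, uniformly in both parameters.

**Theorem 6.** *There is an absolute constant $c>0$ such that, for all $p\ge1$ and $2\le\sigma\le p+2$,*
$$\sigma^{-12q/\sigma}\le c_p(\sigma)\le\sigma^{-cq/\sigma}.$$

In particular, the guaranteed depth is at least an inverse polynomial in $p$ exactly when σ is at least a constant multiple of $p$.

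### 3.2 Properties of the sample depth and of the median

For a sample, the deep point can be taken among the observations. No positive constant has this property for $\sigma=1$ and $p\ge2$, as large samples in convex position show.

**Corollary 7.** *Let $\sigma\ge p+2$. Every sample of size $n\ge p+2$ contains an observation $x$ with $d_{\sigma,n}(x)\ge2/(p+2)$. No larger constant is valid for all samples, even if $x$ may be any point of $\mathbb R^p$.*

A large maximal depth protects the median against outliers. Chen (1995) bounds the breakdown point of the classical simplicial median. For the enlarged depth, the worst case can be computed exactly.

**Definition 8.** The *breakdown point* $\varepsilon^*_\sigma(P)$ is the infimum of those $\varepsilon$ for which the maximizers of $d_\sigma(\cdot\,;(1-\varepsilon)P+\varepsilon Q)$ form an unbounded set as $Q$ ranges over all distributions.

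**Theorem 9.** *For $\sigma\ge p+2$, $\inf_P\varepsilon^*_\sigma(P)$ is the unique solution $\varepsilon_p\in(0,1)$ of*
$$(1-\varepsilon)^p(p+4+p\varepsilon)=p+2.$$

Thus $\varepsilon_1=\sqrt6-2$, $\varepsilon_2\approx0.211$, $\varepsilon_3\approx0.121$, and $\varepsilon_p\sim2/p^2$ as $p\to\infty$.

## 4 Concluding remarks

Our results single out $\sigma=p+2$. It is the smallest enlargement that gives the best possible guarantee on the maximal depth. At this value, the expected depth of an observation is the same for all smooth distributions. Further enlargement improves neither the guarantee nor the worst-case breakdown point.

We have not determined the exact value of $c_p(\sigma)$ for $1<\sigma<p+2$, the size of the jump, or the best constants in Theorem 6. On the line, our proof shows that the jump to $2/3$ starts from at most $31/49$.

---

# SUPPLEMENTARY MATERIAL

## A Proofs

We write aff for the affine hull and $\delta_a$ for the unit mass at $a$. The distance to the empty set is infinite. A set is in *general position* if all its subsets with at most $q$ points are affinely independent.

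**Proof of Proposition 1.** Take $N=q+m$ points $x_i$ with average $\bar x$. Call a set $I$ of $q$ indices good if $\bar x$ is in the convex hull of $(x_i)_{i\in I}$. Carathéodory's theorem gives a good set $I_0$.

Each $j\notin I_0$ can replace some element of $I_0$ to give another good set. This is clear if $x_j=\bar x$. Otherwise, consider the last point of the hull of $(x_i)_{i\in I_0}$ on the ray from $x_j$ through $\bar x$. It is a boundary point, hence a convex combination of at most $p$ of these points, and $\bar x$ lies between it and $x_j$. So there are at least $m+1$ good sets.

If $\bar x=\sum_{i\in I}\alpha_ix_i$ is a convex combination, then
$$\frac1m\sum_{j\notin I}x_j=\sum_{i\in I}\frac{N\alpha_i-1}{m}\,x_i .$$
These coefficients sum to one and are at least $-1/m\ge-t$. For independent draws from $P$, every $I$ has the same probability of being good, which is thus at least $(m+1)/\binom Nm$. Now apply (1). ∎

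**Proof of Corollary 2.** The inequality is the case $m=1$. For the equality, take $p+2$ points and a nonzero vector $b$ with $\sum b_i=0$ and $\sum b_ix_i=0$. If $b_j\ne0$, then
$$x_j=\sum_{i\ne j}(-b_i/b_j)\,x_i.\tag{2}$$
All coefficients in (2) are at least $-1$ exactly when $b_j$ is the largest or the smallest entry of $b$.

For draws from a smooth $P$, almost surely $b$ is unique up to a factor and has no zero entry. Its entries are also almost surely distinct, since $b_i=b_j$ puts the midpoint of $x_i$ and $x_j$ on the hyperplane through the other $p$ points. Hence exactly two of the points lie in the $(p+2)$-enlarged simplex of the others. Exchangeability gives the result. ∎

The proof of Theorem 4 is recursive. It requires a version of the depth in which some vertices are fixed.

A *weight sequence* is a positive log-concave sequence $\gamma=(\gamma_0,\dots,\gamma_R)$ with $0\le R\le p-1$. In every sum over $r$ below, $0\le r\le R$ and $k=q-r\ge2$. For a list of points $z=(z_1,\dots,z_R)$ and a measure μ of mass $w>0$, define
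$$\Phi_\gamma(x;z,\mu)=\sum_r\frac{\gamma_r}{k!}\int\mathbf I(x\in\triangle_\sigma[z_1,\dots,z_r,x_1,\dots,x_k])\,d\mu(x_1)\cdots d\mu(x_k),$$
$$G(\gamma,w)=\sum_r\gamma_r\frac{w^k}{k!},\qquad T(\gamma,w)=\sum_r\gamma_r\frac{2w^k}{(k+1)!}.$$
Here $G$ is the trivial bound on Φ, and $T$ is the bound we aim for. When $R=0$, $\gamma=(q!)$ and $w=1$, we have $\Phi=d_\sigma$ and $T=2/(p+2)$. We first prove three auxiliary lemmas.

**Lemma 10.** *Let $C$ be compact and $\mathcal K$ a finite family of closed sets. There is $\rho>0$ such that, for every $x\in C$, some $x'\in C$ lies in all members of $\mathcal K$ at distance less than ρ from $x$. Consequently, if μ has finite support, moving its mass by sufficiently small distances does not increase $\sup_{x\in C}\Phi_\gamma(x;z,\mu)$.*

**Proof of Lemma 10.** For a subfamily with no common point in $C$, the largest distance to its members has a positive minimum on $C$. Take ρ below all these minima. For the second claim, let $\mathcal K$ consist of the enlarged simplices occurring in Φ. By (1), moving the vertices by at most η moves each point of such a simplex by at most $q\sigma\eta$. ∎

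**Lemma 11.** *Let $Y_1,\dots,Y_i$ be independent draws from a distribution on a finite set in general position, with atoms of mass at most ε. If $|W|+i\le p$ and $x\notin\operatorname{aff}(W)$, then $\mathbb P(x\in\operatorname{aff}(W,Y_1,\dots,Y_i))\le p^2\varepsilon$.*

**Proof of Lemma 11.** If $l$ is the first index with $x\in\operatorname{aff}(W,Y_1,\dots,Y_l)$, then $Y_l\in\operatorname{aff}(W,Y_1,\dots,Y_{l-1},x)$. This flat lies in a hyperplane, so it contains at most $p$ atoms. Sum over $l$. ∎

An *interleaving* of two lists merges them while preserving the order within each. The next lemma is a coupling form of the theorem of Efron (1965).

**Lemma 12.** *Let $(f_0,\dots,f_R)$ and $(g_0,\dots,g_L)$ be positive log-concave sequences with convolution $h$. Then $h$ is log-concave. Moreover, two lists of lengths $R$ and $L$ have a random interleaving such that, for all $r$ and $i$, exactly $r$ of the first $r+i$ entries come from the first list with probability $f_rg_i/h_{r+i}$.*

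**Proof of Lemma 12.** The first claim is classical (Hoggar, 1974). Let $\mathbb P(I_s=r)=f_rg_{s-r}/h_s$, with the sequences extended by zeros. The likelihood ratio of $I_{s+1}$ to $I_s$ is proportional to $g_{s+1-r}/g_{s-r}$, which is nondecreasing in $r$. Thus $I_s\le I_{s+1}$ in the stochastic order.

Exchanging the two sequences gives $I_{s+1}\le I_s+1$ in that order. Realize all the $I_s$ as quantiles of one uniform random variable. Then $I_{s+1}-I_s\in\{0,1\}$, and these increments define the interleaving. ∎

For $0\le\beta<1$, let $N_\beta(z,a)$ be the set of affine combinations of $z_1,\dots,z_R,a$ in which the coefficient of $a$ has modulus at most β. It is empty for $R=0$, and $N_0(z,a)=\operatorname{aff}(z)$. Positive β is needed only for Theorem 4(ii).

Let $V_\beta(\gamma,w)$ be the infimum of the numbers $v$ with the following property. For every finite set $Z\cup\{a\}$ in general position with $a\notin Z$, and every $\eta>0$, there is a measure μ of mass $w$ such that:

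* **(a)** Its support $S$ is a finite subset of $B(a,\eta)\setminus Z$, the set $Z\cup S$ is in general position, and all atoms have mass at most $\eta w$.
* **(b)** $\Phi_\gamma(x;z,\mu)\le v$ for every list $z$ of $R$ distinct points of $Z$ and every $x$ with $\operatorname{dist}(x,N_\beta(z,a))\ge\eta$.

It suffices to check (b) on a compact set $C(z)$: the points $x$ as in (b) that lie in a fixed closed ball containing all enlarged simplices with vertices in $Z\cup B(a,\eta)$.

Clearly $0\le V_\beta\le G$ and $c_p(\sigma)\le V_\beta((q!),1)$. Rescaling μ shows that, for sequences of equal length,
$$V_\beta(\tilde\gamma,\tilde w)\le V_\beta(\gamma,w)\max_r\frac{\tilde\gamma_r\tilde w^k}{\gamma_rw^k}.\tag{3}$$

Consider a split $w=w_0+w_1$ into positive parts. Let $\gamma'$ and $\gamma''$ be the convolutions of γ with $(1,w_1)$ and with $(w_0^i/i!)_{0\le i\le p-1}$, respectively, with all terms of index above $p-1$ deleted. They are weight sequences by Lemma 12. Put
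$$A_0=\sum_r\gamma_r\Big(\frac{2w_0^k}{(k+1)!}+\frac{2w_0^{k-1}w_1}{k!}\Big),\qquad A_1=\sum_r\gamma_r\sum_{j=1}^k\frac{2w_0^{k-j}w_1^j}{(k-j)!\,(j+1)!}.$$
With the convention $\gamma_{p-1}=0$ if $R<p-1$, the definitions give
$$A_0=\gamma_{p-1}w_0w_1+T(\gamma',w_0),\qquad A_1=\sum_r\gamma_r\frac{w_0^{k-1}w_1}{(k-1)!}+T(\gamma'',w_1).\tag{4}$$
The binomial theorem gives
$$w_0A_0+w_1A_1=w\,T(\gamma,w).\tag{5}$$
The next lemma is the main step.

**Lemma 13.** *For every such split,*
$$V_\beta(\gamma,w)\le\max\big\{A_0+V_0(\gamma',w_0)-T(\gamma',w_0),\ \ A_1+V_\beta(\gamma'',w_1)-T(\gamma'',w_1)\big\}.$$

**Proof of Lemma 13.** Fix $\varepsilon>0$, $v_0>V_0(\gamma',w_0)$ and $v_1>V_\beta(\gamma'',w_1)$. Let $Z,a,\eta$ be given. Put $a_0=a$, and choose a new point $a_1\in B(a,\eta/2)$ with $Z\cup\{a_0,a_1\}$ in general position.

For each list $z$, let $F_i=\operatorname{aff}(z,a_i)$. Since $R+2\le q$, we have $F_0\cap F_1=\operatorname{aff}(z)$. The set $C(z)$ is disjoint from this intersection, and also from $N_\beta(z,a_1)$. By compactness there is $\rho>0$, common to the finitely many lists, such that every $x\in C(z)$ is at distance at least ρ from $F_0$ or from $F_1$.

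We construct the two clusters in order.

1. Take $\mu_0$ of mass $w_0$ from the definition of $V_0(\gamma',w_0)$, with bound $v_0$ and data $Z\cup\{a_1\}$, $a_0$, $\eta_0=\min\{\varepsilon,\eta,\rho/(2q\sigma)\}$. Call its support $S_0$.
2. Take $\mu_1$ of mass $w_1$ from the definition of $V_\beta(\gamma'',w_1)$, with bound $v_1$ and data $Z\cup S_0$, $a_1$, $\eta_1$.

Here $\eta_1\le\eta/2$ is small enough for the applications of Lemma 10 below. The sets in those applications do not depend on $\mu_1$. The measure $\mu=\mu_0+\mu_1$ satisfies (a). To check (b), fix $z$ and $x\in C(z)$.

*Case 1: $\operatorname{dist}(x,F_1)\ge\rho$.* Apply Lemma 10 to the points of $C(z)$ that satisfy this inequality. It gives $x'$ with $\operatorname{dist}(x',F_1)\ge\rho$ and
$$\Phi_\gamma(x;z,\mu)\le\Phi_\gamma(x';z,\mu_0+w_1\delta_{a_1}).$$
Expand the right side according to the number $j$ of integration variables equal to $a_1$.

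If $j\ge2$, the simplex lies in the affine hull of $z_1,\dots,z_r,a_1$ and $k-j$ points of $S_0$. These are at most $p$ points. By Lemma 11, such terms contribute at most $p^2\varepsilon G(\gamma,w)$. The term with $j=1$ and $r=p-1$ is at most $\gamma_{p-1}w_0w_1$.

The remaining terms have fixed vertices $z_1,\dots,z_r$ and weight $\gamma_r$, or fixed vertices $z_1,\dots,z_r,a_1$ and weight $\gamma_rw_1$. Interleave $z$ with $(a_1)$ by Lemma 12, using the sequences γ and $(1,w_1)$. Let $z'$ consist of the first $\min(R+1,p-1)$ entries. The remaining terms then sum exactly to $\mathbb E\,\Phi_{\gamma'}(x';z',\mu_0)$. This is at most $v_0$, because $\operatorname{aff}(z')\subset F_1$ and $\rho\ge\eta_0$. Hence
$$\Phi_\gamma(x;z,\mu)\le\gamma_{p-1}w_0w_1+v_0+p^2\varepsilon G(\gamma,w).$$

*Case 2: $\operatorname{dist}(x,F_0)\ge\rho$.* Expand $\Phi_\gamma(x;z,\mu)$ according to the number $j$ of variables integrated against $\mu_1$. The terms with $j=0$ vanish, since their simplices are within $q\sigma\eta_0<\rho$ of $F_0$. Those with $j=1$ sum to at most $\sum_r\gamma_rw_0^{k-1}w_1/(k-1)!$.

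Draw $Y_1,\dots,Y_{p-1}$ independently from $\mu_0/w_0$. Independently of them, interleave $z$ with this list by Lemma 12, using γ and $(w_0^i/i!)_i$. Let $z''$ consist of the first $p-1$ entries. The terms with $j\ge2$ sum exactly to $\mathbb E\,\Phi_{\gamma''}(x;z'',\mu_1)$.

Apply Lemma 10 to $C(z)$ and the sets $N_\beta(y,a_1)$, where $y$ ranges over lists of $p-1$ distinct points of $Z\cup S_0$. We obtain $x'\in C(z)$ that lies in each of these sets whose distance from $x$ is less than $\eta_1$. Condition on the interleaving, so that $z''$ consists of $z_1,\dots,z_r,Y_1,\dots,Y_i$ with $r+i=p-1$. Its entries are distinct except with probability at most $p^2\varepsilon$. There are two possibilities.

* If $x'\notin\operatorname{aff}(z_1,\dots,z_r,a_1)$, then by Lemma 11, $x'\notin\operatorname{aff}(z'',a_1)$ except with probability at most $p^2\varepsilon$.
* If $x'\in\operatorname{aff}(z_1,\dots,z_r,a_1)$, its coefficient on $a_1$ has modulus greater than β, since $x'\notin N_\beta(z,a_1)$. By affine independence, $x'\notin N_\beta(z'',a_1)$ whenever the entries of $z''$ are distinct.

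Thus, with probability at least $1-2p^2\varepsilon$, the entries are distinct and $\operatorname{dist}(x,N_\beta(z'',a_1))\ge\eta_1$. On this event $\Phi_{\gamma''}(x;z'',\mu_1)\le v_1$. Off it, we use the bound $G(\gamma'',w_1)\le G(\gamma,w)$. Hence
$$\Phi_\gamma(x;z,\mu)\le\sum_r\gamma_r\frac{w_0^{k-1}w_1}{(k-1)!}+v_1+2p^2\varepsilon G(\gamma,w).$$

Neither bound depends on $Z,a,\eta$. Let $\varepsilon\to0$, let $v_0$ and $v_1$ decrease to their infima, and use (4). ∎

**Lemma 14.** *For every $\sigma\ge1$, every weight sequence γ and every $w>0$, we have $V_0(\gamma,w)\le T(\gamma,w)$.*

**Proof of Lemma 14.** The coefficient of $\gamma_r$ in $A_0-A_1$ is a homogeneous polynomial in $(w_0,w_1)$. It equals $-2w^k/(k+1)!$ at $w_0=0$ and $2w^k/(k+1)!$ at $w_0=w$. So there is $\theta\in(0,1/2)$, depending only on $p$, such that $A_0<A_1$ for $w_0\le\theta w$ and $A_0>A_1$ for $w_1\le\theta w$.

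Call the split *balanced* if $w_0$ is the least solution of $A_0=A_1$. For this split $w_0,w_1\ge\theta w$, and $A_0=A_1=T(\gamma,w)$ by (5).

Both $G(\gamma',w_0)$ and $G(\gamma'',w_1)$ are partial sums of the binomial expansion of $G(\gamma,w_0+w_1)$. The first omits all terms $\gamma_rw_1^k/k!$, and the second omits all terms $\gamma_rw_0^k/k!$. For the balanced split, each is therefore at most $(1-\theta^q)G(\gamma,w)$.

Let $\kappa=\sup_{\gamma,w}(V_0-T)^+/G$, which is at most one. Lemma 13, applied to the balanced split, gives $\kappa\le(1-\theta^q)\kappa$. Hence $\kappa=0$. ∎

**Proof of Theorem 4.** (i) Lemma 14 with $\gamma=(q!)$ and $w=1$ gives $c_p(\sigma)\le2/(p+2)$ for all σ. Corollary 2 gives the reverse inequality for $\sigma\ge p+2$.

(ii) For $\sigma<p+2$ we have $t<1$. Take $\beta=(1+t)/2$, and let $\bar V$ be the supremum of $V_\beta$ over these σ. It is continuous by (3). Lemmas 13 and 14 give
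$$\bar V(\gamma,w)\le\max\{A_0,\ A_1+\bar V(\gamma'',w_1)-T(\gamma'',w_1)\}.\tag{6}$$
We find a strict gain in one small cluster and transfer it to the whole distribution.

*Step 1: the line.* Let $\tau=t/\beta<1$. Let ν give mass $1/7$ to $0$ and mass $3/14$ to each of $\pm1,\pm(1+h)$, with $h\in(0,1)$ small. This makes three groups, of masses $3/7$, $1/7$ and $3/7$. Extend the segment between two independent draws by τ times its length at each end. We claim that no point is covered with probability above $31/49$.

The draws come from different groups with probability $30/49$. Draws from the same group can cover only $0$, where they add $1/49$, or points within $2h$ of $\pm1$. Since $\tau<1$, for small $h$ a point within $2h$ of $1$ is missed by the segments from the left group to $0$, which have probability $6/49$. It is also missed by one of the two degenerate segments of the right group. It is therefore covered with probability at most $(24+27/4)/49<31/49$. The case of $-1$ is symmetric.

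*Step 2: one cluster.* We show that, for $R=p-1$,
$$\bar V(\gamma,w)\le\frac{31}{98}\gamma_{p-1}w^2+\sum_{r\le p-2}\gamma_r\frac{w^k}{k!}.\tag{7}$$
Given $Z,a,\eta$, choose a new point $a+e$ with $4\sigma\|e\|<\eta$ and $Z\cup\{a,a+e\}$ in general position. Transport $w\nu$ by the map $u\mapsto a+ue$. Suppose that $x\in C(z)$ lies in $\triangle_\sigma[z,a+ue,a+u'e]$, with coefficients $\lambda,\lambda'$ on the last two vertices. Then
$$x=\sum_i\lambda_iz_i+\Lambda a+\xi e,\qquad\Lambda=\lambda+\lambda',\quad\xi=\lambda u+\lambda'u'.$$
Since $z,a,a+e$ form an affine basis, $x$ determines Λ and ξ. As $\|\xi e\|<\eta$ and $x\in C(z)$, we have $|\Lambda|>\beta$.

If $\Lambda>\beta$, both $\lambda/\Lambda$ and $\lambda'/\Lambda$ are at least $-\tau$. If $\Lambda<-\beta$, both are positive, because $\lambda,\lambda'\le\Lambda+t<0$. In either case $\xi/\Lambda$ lies in the extended segment between $u$ and $u'$. Step 1 now bounds the term $r=p-1$ of Φ, and we bound the other terms trivially. By Lemma 10, we can split the atoms into many nearby points so as to satisfy (a) without losing the bound. This proves (7).

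*Step 3: transfer.* Start from $((q!),1)$ and repeatedly pass from $(\gamma,w)$ to $(\gamma'',w_1)$ by the balanced split. After $l\ge1$ steps, $w\le(1-\theta)^l$ and $\gamma_r=q!(1-w)^r/r!$ for $r\le p-1$. The sum in (7) is $O(w^3)$, while $T\ge\gamma_{p-1}w^2/3$ and $31/98<1/3$. Hence $\bar V<T$ after sufficiently many steps.

Suppose that $\bar V<T$ holds after a given step. For the split made in that step, the second entry in (6) is less than $T(\gamma,w)$. By continuity, this remains true if $w_0$ is slightly decreased with $w$ fixed. Then $A_0<A_1$, because the balanced value was the least solution, and so $A_0<T(\gamma,w)$ by (5). Thus $\bar V<T$ also holds before the step. Going back to the start, we obtain $\bar V((q!),1)<2/(p+2)$. ∎

**Proof of Theorem 6.** For the lower bound, use Proposition 1 with $m=\lceil q/(\sigma-1)\rceil\le4q/\sigma$, together with $\binom{q+m}m\le(e\sigma)^m\le\sigma^{3m}$.

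For the upper bound, we first assume that $\sigma_0\le\sigma\le q$, where $\sigma_0$ is a large absolute constant. Put
$$m=q/\sigma\ge1,\qquad M=\lceil q\sigma^{1/4}\rceil,\qquad\alpha=q/M\in[\sigma^{-1/4}/2,\ \sigma^{-1/4}].$$
Choose centers $a_1,\dots,a_M$ in general position. Let $P_\varepsilon$ be the law of $a_J+\varepsilon Y$, where the label $J$ is uniform and $Y$ is an independent standard normal vector. For $q$ draws $(J_i,Y_i)$, let $O$ be the set of labels drawn and $s=q-|O|$. Let $\pi_O$ be the orthogonal projection onto the $s$-dimensional space normal to $\operatorname{aff}(a_j:j\in O)$.

Let $x_\varepsilon$ maximize the depth for $P_\varepsilon$. These points stay bounded as $\varepsilon\to0$, since otherwise their depth would tend to zero along a sequence. Pass to a sequence along which $x_\varepsilon\to x$ and, for each $O$, the vector $\pi_O(x_\varepsilon-x)/\varepsilon$ either has a limit $y_O$ or tends to infinity. If a realization of the draws covers $x_\varepsilon$ infinitely often, then $y_O$ exists and a limit λ of the coefficients satisfies
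$$\lambda_i\ge-t,\quad\sum\lambda_i=1,\quad\sum\lambda_ia_{J_i}=x,\quad\sum\lambda_i\pi_OY_i=y_O.\tag{8}$$
By Fatou's lemma, $c_p(\sigma)$ is at most the probability that (8) has a solution. When it has one, let $S\subset O$ be the set of labels with nonzero coefficient in the unique affine representation of $x$ by the centers drawn. We discard three events.

*Few repeated labels.* Let $H\le s$ be the number of labels drawn at least twice. Then
$$\mathbb EH\ge\binom q2M^{-1}(1-1/M)^{q-2}\ge q\alpha/4.$$
Changing one label changes $H$ by at most one. The bounded differences inequality (McDiarmid, 1989) gives $\mathbb P(H<q\alpha/8)\le e^{-q\alpha^2/32}$.

*Large $S$.* Given $s$, generate $O$ by deleting $s$ random elements from a uniformly random set of $q$ labels. The point $x$ has a unique representation by those $q$ centers. If it uses more than $q/2$ of them, these all survive with probability at most $2^{-s}$. So $\mathbb P(|S|>q/2,\ H\ge q\alpha/8)\le2^{-q\alpha/8}$.

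*Many draws in $S$.* By general position, at most one set $S_*$ of size at most $q/2$ can occur as $S$. There are at most $2^k$ ways to write $k$ as an ordered sum of positive integers. So the probability that all labels of $S_*$ are drawn, $k$ times in total, is at most $(2\alpha)^k$. The values $k>m$ contribute at most $2(2\alpha)^m\le2\sigma^{-m/8}$.

Now condition on labels with $S=S_*$, $k\le m$ and $H\ge q\alpha/8$. Let $\lambda^0\in\mathbb R^q$ share each coefficient of $x$ equally among the draws with that label. It has $k$ nonzero entries summing to one, so $\|\lambda^0\|\ge m^{-1/2}$. Let $W$ be the $s$-dimensional space of vectors that sum to zero over the draws of each label. It is orthogonal to $\lambda^0$.

Let Γ be the $s\times q$ standard Gaussian matrix with columns $\pi_OY_i$. Almost surely, the equations in (8) force
$$\lambda=\lambda^0+\zeta,\qquad\zeta=(\Gamma|_W)^{-1}(y_O-\Gamma\lambda^0),$$
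and $\Gamma|_W$ is independent of $\Gamma\lambda^0$. By rotational invariance, the direction of ζ is uniform in $W$ and independent of its length.

The norm of a column of an inverse matrix is the reciprocal of the distance from the corresponding row to the span of the other rows. Hence $\|\zeta\|$ is distributed as $\|y_O-\Gamma\lambda^0\|/|g|$, with $g$ an independent standard normal variable. Translating a centered Gaussian vector stochastically increases its norm (Anderson, 1955). So the numerator stochastically dominates $m^{-1/2}\|\xi\|$, where ξ is standard normal on $W$ and independent of $g$.

The constraints $\zeta_i\ge-t$ for $J_i\notin S_*$ define a convex set containing the origin. Replacing ζ by $m^{-1/2}\xi/|g|$ can thus only increase their probability. Since $t\le1/m$, that probability is at most
$$\mathbb P\big(\xi_i\ge-|g|/\sqrt m\ \text{ whenever }J_i\notin S_*\big).$$

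There are at least $H-m\ge q\alpha/16$ repeated labels outside $S_*$. Choose one draw for each. The corresponding $\xi_i$ are independent centered normal variables with variance at least $1/2$. Each is below $-\frac12\sqrt{\log\sigma}$ with probability at least $\sigma^{-1/3}$. Also, $\mathbb P(|g|>\frac12\sqrt{m\log\sigma})\le\sigma^{-m/8}$. Altogether,
$$c_p(\sigma)\le e^{-q\alpha^2/32}+2^{-q\alpha/8}+3\sigma^{-m/8}+e^{-q\alpha\sigma^{-1/3}/16}\le6\sigma^{-m/8}\le\sigma^{-m/9}.$$

Two ranges remain. If $q<\sigma\le q+1$, then $c_p(\sigma)\le2/(q+1)\le\sigma^{-1/3}$. If $2\le\sigma<\sigma_0$, use $c_p(\sigma)\le c_p(\sigma_0)$ when $q\ge\sigma_0$, and $c_p(\sigma)\le2/3$ otherwise. Both bounds are at most $e^{-cq}\le\sigma^{-cq/\sigma}$ for an absolute $c>0$. ∎

**Proof of Corollary 7.** By (2), among any $q+1$ observations at least two lie in the enlarged simplex of the others. Every enlarged simplex also contains the $q$ observations that define it. The average sample depth of the observations is therefore at least
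$$\frac{q\binom nq+2\binom n{q+1}}{n\binom nq}=\frac qn+\Big(1-\frac qn\Big)\frac2{p+2}\ge\frac2{p+2}.$$
Optimality follows from Theorem 4(i) and the uniform consistency recalled in Section 1. ∎

**Proof of Theorem 9.** Put $f(u)=2u^q/(q+1)+2(1-u)u^p$. For $u=1-\varepsilon$,
$$f(u)+u^q=(1-\varepsilon)^p(p+4+p\varepsilon)/(p+2),$$
which is strictly decreasing in ε. So $f(u)>1-u^q$ for $\varepsilon<\varepsilon_p$, and $f(u)<1-u^q$ for $\varepsilon>\varepsilon_p$.

*Lower bound.* Let $\varepsilon<\varepsilon_p$, and suppose that maximizers $x_n$ for $P_n=(1-\varepsilon)P+\varepsilon Q_n$ tend to infinity. Along a subsequence, $P_n$ converges vaguely to a measure of mass $u\ge1-\varepsilon$. Simplices with all vertices in a fixed ball eventually miss $x_n$, so $\limsup d_\sigma(x_n;P_n)\le1-u^q$.

Let $B=B(0,L)$. Take $q+1$ points and a dependence $b$ as in (2), with $\max|b_i|=1$. The largest entry of $b$ is at least $1/q$ and the smallest is at most $-1/q$. If $q$ of the points lie in $B$ and the other has norm above $q^2L$, the entry of that point has modulus below $1/q$. In this case, and also when all points are in $B$, two of the points in $B$ lie in the enlarged simplex of the others. Exchangeability gives
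$$P_n(B)\max_xd_\sigma(x;P_n)\ge\frac2{q+1}P_n(B)^{q+1}+2P_n(B)^q\,P_n(\|y\|>q^2L).$$
Letting $n\to\infty$ and then $L\to\infty$ yields $\liminf d_\sigma(x_n;P_n)\ge f(u)>1-u^q$, a contradiction.

*Upper bound.* Let $\varepsilon_p<\varepsilon<1$ and $u=1-\varepsilon$. Fix a unit vector $e$. Put $\ell(x)=\langle x,e\rangle$ and $\psi(x)=x/(1+\ell(x))$.

For $p\ge2$, take $\gamma=(q!,q!\varepsilon)$, so that $T(\gamma,u)=f(u)$. For $p=1$, take $\gamma=(2)$. Apply Lemma 14 with enlargement $\sigma'=1+3q\sigma$, $Z=\{e\}$, $a=0$ and a small η. We obtain μ of mass $u$ satisfying (a) and (b) with bound $T(\gamma,u)+\eta$. Let $P$ be the image of $\mu/u$ under $\psi^{-1}$. For small η, it is supported in $B(0,1/(2q\sigma))$.

Put $P_n=uP+\varepsilon\delta_{ne}$. The point $ne$ has depth at least $1-u^q$. Suppose that maximizers $x_n$ converge to a point $x$ along a subsequence. There are finitely many tuples consisting of $j$ copies of $ne$ and $q-j$ atoms $y_i$ of $P$. If such a tuple covers $x_n$ infinitely often, the total coefficient of $ne$ is $O(1/n)$, and hence
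$$x=\sum\lambda_iy_i+se,\qquad\sum\lambda_i=1,\quad|\lambda_i|\le\sigma,\tag{9}$$
with $s=0$ if $j=0$.

We bound the probability of (9). For $j\ge1$ the condition is invariant under translating $x$ along $e$, and for $j=0$ it forces $|\ell(x)|\le1/2$. We may therefore assume $|\ell(x)|\le1/2$, which gives $|s|\le1$. Then
$$\psi(x)=\frac{\sum\lambda_i(1+\ell(y_i))\psi(y_i)+se}{1+\ell(x)}$$
is an affine combination with coefficients of modulus at most $3\sigma$. Moreover, $\|\psi(x)-e\|\ge2/3$.

By (b), the tuples with $j\le1$ contribute at most $f(u)+\eta$. For $p=1$, we use here the trivial bound $2u\varepsilon$ for $j=1$. By Lemma 11 with $W=\{e\}$, those with $j\ge2$ contribute at most $p^2\eta$. For small η the total is below $1-u^q$, which contradicts the maximality of $x_n$. The maximizers are thus unbounded, and $\varepsilon^*_\sigma(P)\le\varepsilon$. ∎
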